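\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}{\widetilde{L}_1}

\begin{document}

\title{List-Length Independent Generalization Bounds for\\ Learning to Rank with Non-convex Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning to rank, each of the $n$ training examples is a list of $m$ documents, and one wants guarantees that do not deteriorate as the lists grow. Chaudhuri and Tewari proved such a generalization bound for linear ranking functions and convex Lipschitz surrogates, and asked whether convexity can be dropped. The general dimension-free bounds since obtained for non-convex surrogates grow with $m$. We prove a bound that is free of both $m$ and the feature dimension whenever the surrogate is the sum of a convex Lipschitz function and a Lipschitz function that is smooth in the $l_\infty$ norm. The rate is $\sqrt{\log n/n}$ in general, and $1/\sqrt n$ when either part is absent. For smooth surrogates, including ApproxNDCG and Smooth-AP, the bound holds for plain empirical risk minimization and has explicit constants. We show that it is minimax optimal in the sample size, the Lipschitz constant and the smoothness constant. We also show that no such bound holds for all Lipschitz surrogates, even weakly convex ones. The main tools are Grothendieck's inequality and a covering of the Euclidean ball by few convex sets on which a given smooth function is almost affine.
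\end{abstract}

\section{Introduction}

A learning to rank algorithm is trained on queries. Each query comes with $m$ documents and their relevance levels, and the algorithm must return a function that orders the documents of a new query. Measures such as NDCG and MAP are piecewise constant in the document scores, so training is carried out on a \emph{surrogate} loss. Since lists can be very long, it is natural to ask whether the number $n$ of training queries has to grow with $m$.

Chaudhuri and Tewari \cite{CT14} showed that it does not when the surrogate is convex. Their main generalization theorem (Theorem 8, with Corollary 9) gives excess risk $O(\Lt BR_X/\sqrt n)$ for linear ranking functions. Here $\Lt$ is the $l_\infty$ Lipschitz constant of the surrogate, and $B$ and $R_X$ bound the norms of the parameter and of the feature vectors. They asked whether the theorem extends to non-convex surrogates. The question matters because the surrogates obtained by smoothing NDCG or MAP directly, such as SmoothRank \cite{CW10}, ApproxNDCG \cite{QLL10} and Smooth-AP \cite{BXKZ20}, are not convex.

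For non-convex surrogates, Chapelle and Wu \cite{CW10} had proved a bound with a factor $\sqrt m$. To our knowledge, the best dimension-free result is that of Tewari and Chaudhuri \cite{TC15}, which is of order
\begin{equation}\label{eq:old}
\Lt BR_X\,\frac{\sqrt{\log(mn)}\,\log n}{\sqrt n}.
\end{equation}
Their bound for smooth surrogates also involves $\log(mn)$. For fixed $n$, neither bound says anything uniformly over the list length.

This paper makes three contributions. First, we extend the theorem of \cite{CT14} from convex surrogates to sums of a convex and a smooth surrogate, with no dependence on $m$ or on the dimension. The convex part need not be differentiable, and the smooth part may have curvature of either sign. The extension costs at most a factor $\sqrt{\log n}$ in the dependence on $n$, and it recovers the original bound up to a constant when there is no smooth part. Second, for smooth surrogates we remove every logarithm from Eq.~\ref{eq:old}, and prove a matching lower bound. Third, we show that the extension to \emph{all} Lipschitz surrogates is false, even under a one-sided curvature bound.

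All proofs are in the appendix.

\section{Problem Definition}

An example is a pair $z=(X,R)$. The rows of $X\in\reals^{m\times d}$ are the feature vectors of the documents, and they have Euclidean norm at most $R_X$. The vector $R\in\reals^m$ holds the relevance levels. A parameter $w$ in the ball $\ball=\{w\in\reals^d:\|w\|\le B\}$ ranks the documents by sorting the scores $s=Xw$. Norms without a subscript are Euclidean.

Let $P$ denote expectation over a random example, and let $P_n$ denote the average over $n$ iid examples. We often suppress the argument $z$. For a surrogate $\ell(s,R)$, put
\[
L(w)=P\,\ell(Xw,R),\qquad \hat L(w)=P_n\,\ell(Xw,R),\qquad w^\star\in\argmin_{w\in\ball}L(w).
\]
The goal is an estimator $\hat w\in\ball$ with small \emph{excess risk} $\E L(\hat w)-L(w^\star)$. All losses, and the parts into which we split them, are assumed jointly measurable and integrable at $w=0$. Throughout, $g$ is a standard Gaussian vector in $\reals^d$ independent of everything else, and $C$ is a universal constant that may change from line to line.

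\section{A Family of Non-convex Surrogates}

Following \cite{TC15}, we measure smoothness in the $l_\infty$ norm. A surrogate is \emph{$H$-smooth} if it is twice continuously differentiable in $s\in\reals^m$ and
\[
|x^\top\nabla_s^2\ell(s,R)\,y|\le H\|x\|_\infty\|y\|_\infty\qquad\text{for all }s,R,x,y .
\]
We study surrogates $\ell=\ell_{\rm cvx}+\ell_{\rm sm}$, where $\ell_{\rm cvx}$ is convex in $s$, $\ell_{\rm sm}$ is $H$-smooth, and both are $\Lt$-Lipschitz in $s$ in the $l_\infty$ norm. We call them \emph{$(\Lt,H)$-composite}.

The analysis of online gradient descent in \cite{TC15} uses the fact that the Hessian of an $H$-smooth surrogate with respect to $w$ has operator norm at most $HR_X^2$. Our starting point is that nearly the same bound holds for the trace norm $\|\cdot\|_{\rm tr}$, the sum of \emph{all} the singular values. We say that a function on $\reals^d$ has \emph{curvature at most $\Lambda$} if it is twice continuously differentiable and its Hessian has trace norm at most $\Lambda$ everywhere.

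\begin{lem}\label{lem:groth}
If $\ell$ is $H$-smooth, then $w\mapsto\ell(Xw,R)$ has curvature at most $2HR_X^2$.
\end{lem}

This is a direct consequence of Grothendieck's inequality. After this lemma, $m$ plays no role in our upper bounds.

\subsection{Properties of the Family}

A function of bounded curvature bends appreciably in only a few directions at each point, but those directions can change from point to point. We show that it is nevertheless almost affine on each member of a small convex cover. Call a non-empty compact convex set $A\subseteq\ball$ \emph{$\mu$-flat for $\Psi$} if there is an affine function $a_A$ with $|\Psi-a_A|\le\mu$ on $A$.

\begin{proposition}\label{prop:cover}
There is a universal constant $C_0$ with the following property. Let $B=1$, let $\Psi$ have curvature at most $\kappa$, where $\kappa>0$, and let $\mu>0$ and $v\in\ball$. Then there is a finite list of triples $(A_\omega,v_\omega,p_\omega)$, with $A_\omega$ a $\mu$-flat set for $\Psi$, $v_\omega\in\ball$, $p_\omega>0$ and $\sum_\omega p_\omega\le1$, such that every $w\in\ball$ has an index $\omega$ satisfying
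\begin{equation}\label{eq:code}
w\in A_\omega,\qquad 0\le\log\frac1{3p_\omega}\le\frac{C_0\kappa}{\mu}\left(\|w-v\|^2-\|w-v_\omega\|^2\right).
\end{equation}
In particular, $\ball$ is a union of at most $3\exp(C_0\kappa/\mu)$ sets that are $\mu$-flat for $\Psi$.
\end{proposition}

Convexity of the sets is essential, because it lets us run a convex learning algorithm inside each of them. Eq.~\ref{eq:code} says that the cost of describing a set containing $w$ is paid for by progress towards $w$. That part of the proof follows Novikoff's analysis of the perceptron \cite{Nov62}, and is in the spirit of the weak regularity lemma \cite{FK99}. To construct the sets, we adapt the softmax coupling of Hua, Song and Tudose \cite[Proposition 3.3]{HST26} and apply Talagrand's majorizing measure theorem.

\section{A Cover-and-Validate Algorithm for Learning to Rank}

As in \cite{CT14}, we first state our hypothesis in terms of $w$.

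\medskip\noindent{\bf Condition $(L_2,\Lambda)$.} We have $\ell(Xw,R)=c(w,z)+\psi(w,z)$, where for every $z$ both parts are $L_2$-Lipschitz in $w\in\reals^d$, the function $c(\cdot,z)$ is convex, and $\psi(\cdot,z)$ has curvature at most $\Lambda$. We write $\kappa=\Lambda B/L_2$.

\medskip
Dividing $w$ by $B$ and the loss by $L_2B$ reduces us to $B=L_2=1$ and $\Lambda=\kappa$. We describe the algorithm in these units. For $n<3$ it returns $0$.

\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item Take three disjoint parts of the sample, each of size $n'=\lfloor n/3\rfloor$, with averages $P^{(1)},P^{(2)},P^{(3)}$. Set $\epsilon=\sqrt{(1+\kappa)/n'}$ and $\lambda=2/\sqrt{n'}$.
\item Let $\Psi=P^{(1)}\psi$. Cover $\ball$ by at most $3\exp(2C_0\kappa/\epsilon)$ sets that are $\epsilon$-flat for $\Psi$. If $\kappa\le1/\sqrt{n'}$, use the single set $\ball$, with $a_\ball$ the tangent to $\Psi$ at $0$.
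\item For each set $A$ of the cover, compute
$w_A=\argmin_{w\in A}\{P^{(2)}c(w)+a_A(w)+\frac\lambda2\|w\|^2\}$.
\item Return a candidate $w_A$ that minimizes $P^{(3)}c(w_A)+\Psi(w_A)$.
\end{enumerate}

When $\psi=0$, this is the regularized empirical risk minimizer of \cite{CT14}, run on a third of the data. In general the algorithm is not computationally efficient, and our claims about it are statistical.

\section{Generalization Error Bound}

Our main theorem is the following.

\begin{thm}\label{thm:main}
Assume Condition $(L_2,\Lambda)$. The following hold for all $m,d,n$ and every distribution of the examples.

\noindent{\rm(a)} The output $\hat w$ of Algorithm 1 satisfies
\[
\E L(\hat w)\le L(w^\star)+C\,L_2B\sqrt{\frac{(1+\kappa)\log(e+\kappa n)}{n}}.
\]
{\rm(b)} If $c=0$, every measurable minimizer $\hat w$ of $\hat L$ over $\ball$ satisfies
\[
\E L(\hat w)-L(w^\star)\le\E\sup_{w\in\ball}\big(L(w)-\hat L(w)\big)\le2L_2B\sqrt{\frac{1+\kappa}{n}}.
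\]
If moreover $\psi$ takes values in $[0,M]$, the right side can be replaced by $B\sqrt{2M\Lambda/n}$.
\end{thm}

Taking $\psi=0$ and $\kappa=0$ in part (a) gives the bound of \cite[Theorem 8]{CT14} up to a universal constant. Since $\|Xw\|_\infty\le R_X\|w\|$, Lemma~\ref{lem:groth} turns the theorem into a sufficient condition on the surrogate itself.

\begin{cor}\label{cor:main}
For an $(\Lt,H)$-composite surrogate, Theorem~\ref{thm:main} holds with $L_2=\Lt R_X$ and $\kappa=2HBR_X/\Lt$. The bounds are therefore independent of $m$ whenever $\Lt$ and $H$ are. For an $H$-smooth Lipschitz surrogate with values in $[0,1]$, empirical risk minimization has excess risk at most $2BR_X\sqrt{H/n}$.
\end{cor}

The closest earlier result is Eq.~\ref{eq:old}. For fixed $\kappa$, part (a) improves it by a factor $\sqrt{\log(mn)\log n}$, and part (b) by a factor $\sqrt{\log(mn)}\log n$. The dependence on $m$ in \cite{TC15} comes from covering all $mn$ document scores at once. Related bounds for multi-class and multi-output prediction \cite{LDZK19,RK20} are logarithmic in the number of outputs, and general vector contraction inequalities \cite{Mau16,FR19} give a factor $\sqrt m$ here. The smoothness-based bounds of \cite{LCG26} depend on the dimension. We note that the bound of \cite{TC15} for smooth surrogates improves when $L(w^\star)$ is small, which ours does not.

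Part (b) is proved by applying a PAC-Bayes inequality \cite{Cat07} at every time of the heat flow. Nakakita \cite{Nak24} combined Gaussian PAC-Bayes bounds with an expansion in the Laplacian for logistic regression.

Part (a) needs more, since uniform convergence can fail for convex Lipschitz losses \cite{SSSS09}. Stability shows that one candidate $w_A$ is good. However, for fixed $\kappa$ there may be $\exp(\Theta(\sqrt n))$ candidates, so a union bound in Step 4 gives only the rate $n^{-1/4}$. We use the fact that the gap between a convex loss and its tangent is non-negative, so that its mean controls its variance. This idea is due to Carmon, Livni and Yehudayoff \cite{CLY24}, who used it in finite dimension. We apply it on flat sets at all scales. Eq.~\ref{eq:code} lets the scales share a single norm budget, much as in chaining on ellipsoids \cite{Tal14,vH18}.

\subsection{Lower Bounds}

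We state the lower bounds for $\Lt=B=R_X=1$, as the general case follows by scaling. Both use binary relevance, and surrogates that are invariant under reordering the documents. Both apply to every estimator with values in $\ball$, including randomized ones.

\begin{thm}\label{thm:lower}
For all $H\ge0$ and $n\ge1$ there are $m$, $d$ and a $1$-Lipschitz, $H$-smooth surrogate for which every estimator has excess risk at least $C^{-1}\min\{1,\sqrt{(1+H)/n}\}$ under some distribution.
\end{thm}

The excess risk of an $\Lt$-Lipschitz surrogate never exceeds $2\Lt BR_X$. Hence, in the worst case over $m$, $d$ and all $\Lt$-Lipschitz, $H$-smooth surrogates, the minimax excess risk is
\[
\Theta\left(\Lt BR_X\min\left\{1,\sqrt{\frac{1+HBR_X/\Lt}{n}}\right\}\right).
\]
For composite surrogates, part (a) is optimal up to the factor $\sqrt{\log(e+\kappa n)}$.

A composite surrogate is in particular \emph{weakly convex}: at each point it lies above a tangent, up to a quadratic error. That property alone is not enough.

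\begin{proposition}\label{prop:weak}
For every $m=d\ge2$ there is a $1$-Lipschitz surrogate with the following two properties. For all $s$ and $R$ there is $\zeta\in\reals^m$ such that
\[
\ell(s',R)\ge\ell(s,R)+\ip{\zeta}{s'-s}-2\|s'-s\|_\infty^2\qquad\text{for all }s'.
\]
For every $n$, every estimator has excess risk at least $C^{-1}\min\{1,\sqrt{\log m/n}\}$ under some distribution.
\end{proposition}

\subsection{Application to Existing Surrogates}\label{sec:app}

Let $G(r)=2^r-1$ and $D(x)=1/\log_2(1+x)$, and assume that relevance levels are non-negative. Let $Z(R)$ be the maximum of $\sum_iG(R_i)D(\pi(i))$ over permutations $\pi$. For a scale $\alpha>0$, put $\sigma_{ij}=1/(1+e^{\alpha(s_i-s_j)})$, and define the smoothed rank $\hat r_i=1+\sum_{j\ne i}\sigma_{ij}$. Each gain below lies in $[0,1]$. The surrogate is one minus the gain, and is set to zero if $R=0$. The last column is the excess risk bound of Corollary~\ref{cor:main}.

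\begin{center}\small
\renewcommand{\arraystretch}{2.3}
\begin{tabular}{llll}
\hline
Method & Gain & $H$ & Excess risk\\
\hline
ApproxNDCG \cite{QLL10} & $\dfrac1{Z(R)}\sum_iG(R_i)D(\hat r_i)$ & $32\alpha^2$ & $12\,\alpha BR_X/\sqrt n$\\
Smooth-AP \cite{BXKZ20}, binary $R$ & $\dfrac1{\|R\|_1}\sum_iR_i\dfrac{1+\sum_{j\ne i}R_j\sigma_{ij}}{\hat r_i}$ & $48\alpha^2$ & $14\,\alpha BR_X/\sqrt n$\\
Smoothed NDCG@1, cf.\ \cite{TC15} & $\dfrac{\sum_iG(R_i)e^{\alpha s_i}}{\max_jG(R_j)\sum_ie^{\alpha s_i}}$ & $12\alpha^2$ & $7\,\alpha BR_X/\sqrt n$\\[2mm]
\hline
\end{tabular}
\end{center}

Part (a) covers mixtures of these with large margin surrogates. For example, the SLAM surrogates of \cite{CT14} for NDCG and MAP are convex and $2$-Lipschitz. Adding the ApproxNDCG loss to either gives a surrogate that is in general neither convex nor smooth. It is $(2\max\{1,\alpha\},32\alpha^2)$-composite for every $m$.

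\section{Conclusion}

Generalization bounds that ignore the list length do not require a convex surrogate. It is enough that the departure from convexity be smooth in the $l_\infty$ norm, whereas Lipschitz continuity and weak convexity do not suffice. For smooth surrogates we determined the minimax rate up to constants.

Three questions remain open. First, is the factor $\sqrt{\log(e+\kappa n)}$ needed when both parts of the surrogate are present? Second, does regularized empirical risk minimization achieve the guarantee of Algorithm 1? Third, can the faster rates of \cite{TC15} for small $L(w^\star)$ also be made independent of $m$?

\appendix
\section{Appendix}

Besides Hoeffding's lemma, Gaussian concentration, the Gaussian Poincar\'e inequality and the Donsker--Varadhan inequality, we use the following published results.

\begin{description}
\item[(F1)] \emph{Grothendieck's inequality} \cite{Kri79}. If $|x^\top Ay|\le H\|x\|_\infty\|y\|_\infty$ for all real $x,y$, then $|\sum_{ij}A_{ij}\ip{u_i}{v_j}|\le2H$ for all vectors $u_i,v_j$ of norm at most $1$.
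\item[(F2)] \emph{Caffarelli's theorem} \cite{Caf00}. A probability measure on $\reals^d$ with density proportional to $e^{-\|x\|^2/2-V(x)}$, with $V$ convex, is the law of a $1$-Lipschitz image of $g$.
\item[(F3)] \emph{Gaussian covariance identity} \cite{BGH01}. For Lipschitz $f_1,f_2$,
\[
\Cov(f_1(g),f_2(g))=\int_0^1\E\ip{\nabla f_1(g)}{\nabla f_2(g_\rho)}\,d\rho,
\]
where $g_\rho=\rho g+\sqrt{1-\rho^2}g'$ and $g'$ is an independent copy of $g$.
\item[(F4)] \emph{Majorizing measures} \cite[Theorem 2.4.18]{Tal14}. There is a universal $C_T$ such that every finite set $\Theta\subset\reals^d$ containing $0$ lies in the closed convex hull of $0$ and vectors $y_1,y_2,\ldots$ with $\|y_j\|\sqrt{\log(j+1)}\le C_T\,\E\max_{\theta\in\Theta}\ip\theta g$.
\item[(F5)] \emph{Subgradients of expectations} \cite{Ber73}. Let $c(\cdot,z)$ be convex on $\reals^d$, with $c(w,\cdot)$ integrable for all $w$. Every subgradient of $Pc$ at $x$ equals $P\zeta$ for a measurable $\zeta$ with $\zeta(z)\in\partial c(x,z)$ almost surely.
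\end{description}

\subsection{Proof of Lemma \ref{lem:groth}}

The Hessian is $X^\top AX$ with $A=\nabla_s^2\ell(Xw,R)$. Let $x_1,\ldots,x_m$ be the rows of $X$. For a suitable orthogonal matrix $U$,
\[
\|X^\top AX\|_{\rm tr}=\tr(X^\top AXU)=\sum_{i,j}A_{ij}\ip{Ux_i}{x_j}.
\]
By (F1), this is at most $2HR_X^2$. \qed

\subsection{Proof of Proposition \ref{prop:cover}}

We need two lemmas. The first is a form of the known fact that strongly log-concave measures have bounded Stein kernels. Chen and Sanz-Alonso \cite{CS26} combine that fact with the coupling of \cite{HST26} to study moment tensors.

\begin{lem}\label{lem:logconcave}
Let $\nu$ be a measure as in {\rm(F2)}, with mean $\bar x$. If $h$ has curvature at most $1$, then $|\int h\,d\nu-h(\bar x)|\le1/2$.
\end{lem}

\begin{proof}
By (F2), $\nu$ is the law of $\bar x+T(g)$, where $T$ is $1$-Lipschitz and $\E T(g)=0$. Let $T'$ be its Jacobian, and put $\phi(a)=\E h(\bar x+aT(g))$. By (F3),
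\begin{align*}
\phi'(a)&=\sum_i\Cov\big(\partial_ih(\bar x+aT(g)),\,T_i(g)\big)\\
&=a\int_0^1\E\tr\big(\nabla^2h(\bar x+aT(g))\,T'(g)\,T'(g_\rho)^\top\big)\,d\rho .
\end{align*}
The Jacobians have operator norm at most $1$, so $|\phi'(a)|\le a$. Integrate over $a\in[0,1]$.
\end{proof}

\begin{lem}\label{lem:local}
Let $C_1=4C_T$. Let $\Psi$ have curvature at most $\kappa$, where $\kappa>0$, and let $t>0$ and $v\in\reals^d$. There are an affine function $a$ and vectors $u_1,u_2,\ldots$, with $\|u_j\|^2\le C_1^2/(t\log(j+1))$, such that $|\Psi-a|\le5\kappa t$ on
\[
A(v)=\{w\in\ball:\ip{u_j}{w-v}\le1\text{ for all }j\}.
\]
\end{lem}

\begin{proof}
Subtract an affine function from $x\mapsto\Psi(v+\sqrt t\,x)/(\kappa t)$ to obtain $h$ with $\E h(g)=0$ and $\E\nabla h(g)=0$. The function $h$ has curvature at most $1$. Two applications of the Poincar\'e inequality give
\[
\E h(g)^2\le\E\|\nabla h(g)\|^2\le\E\|\nabla^2h(g)\|_F^2\le1.
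\]
Let $\mathcal Q=\{x:v+\sqrt t\,x\in\ball,\ |h(x)|\ge5\}$, a compact set. It suffices to find vectors $y_j$ with
\begin{equation}\label{eq:goal}
\|y_j\|\le\frac{2C_T}{\sqrt{\log(j+1)}},\qquad\sup_j\ip{y_j}{x}>\frac12\quad\text{for all }x\in\mathcal Q .
\end{equation}
Indeed, with $u_j=2y_j/\sqrt t$, no point $v+\sqrt t\,x$ of $A(v)$ can have $x\in\mathcal Q$. If $\mathcal Q$ is empty, take $y_j=0$. Otherwise let $x_1,\ldots,x_N\in\mathcal Q$ be a $1/(6C_T)$-net of $\mathcal Q$.

\emph{Splitting the Gaussian measure.} For $b_1,\ldots,b_N\in\reals^d$, put $l_0=0$ and $l_i(x)=1+\ip{b_i}{x-x_i}$. With $\tau=1/(4\log(N+1))$, define
\[
\Phi(x)=\tau\log\sum_{i=0}^Ne^{l_i(x)/\tau},\qquad\pi_i(x)=e^{(l_i(x)-\Phi(x))/\tau}.
\]
Then $\Phi\ge\max\{0,l_i\}$, so $\E\Phi(g)\ge\|b_i\|\,\E(g_1-\|x_i\|)_+$ for each $i\ge1$. Hence $\E\Phi(g)$ is a coercive differentiable function of $(b_1,\ldots,b_N)$. Fix a minimizer. Its first order conditions are
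\begin{equation}\label{eq:foc}
\E\,\pi_i(g)(g-x_i)=0,\qquad i=1,\ldots,N.
\end{equation}
Let $q_i=\E\pi_i(g)>0$, and let $\nu_i$ have density $\pi_i/q_i$ with respect to the law of $g$. Since $\Phi-l_i$ is convex, $\nu_i$ is as in (F2). By Eq.~\ref{eq:foc}, its mean is $x_i$. Lemma~\ref{lem:logconcave} gives $\int|h|\,d\nu_i\ge|h(x_i)|-1/2\ge9/2$. Since $\sum_{i=0}^N\pi_i=1$, multiplying by $q_i$ and summing yields
\[
\frac92\sum_{i=1}^Nq_i\le\E|h(g)|\le1.
\]
Next, $\Phi=\sum_i\pi_il_i+\tau\sum_i\pi_i\log(1/\pi_i)$, and the second term is at most $\tau\log(N+1)=1/4$. By Eq.~\ref{eq:foc}, $\E\pi_i(g)l_i(g)=q_i$ for $i\ge1$. Therefore $\E\Phi(g)\le2/9+1/4\le1/2$.

\emph{Separating $\mathcal Q$ from the origin.} We have $1-\ip{b_i}{x_i}=\E l_i(g)\le1/2$, so $\ip{b_i}{x_i}\ge1/2$. Put $\theta_i=b_i/\ip{b_i}{x_i}$. Then $\ip{\theta_i}{x_i}=1$ and
\[
\ip{\theta_i}{x}=1+\frac{l_i(x)-1}{\ip{b_i}{x_i}}\le1+2\Phi(x).
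\]
Thus $\Theta=\{0,\theta_1,\ldots,\theta_N\}$ satisfies $\E\max_{\theta\in\Theta}\ip\theta g\le2$. The vectors $y_j$ given by (F4) obey the norm bound in Eq.~\ref{eq:goal}, and $\sup_j\ip{y_j}{x_i}\ge1$ for each $i$. Every $x\in\mathcal Q$ is within $1/(6C_T)$ of some $x_i$. Hence $\sup_j\ip{y_j}x\ge1-1/(3\sqrt{\log2})>1/2$.
\end{proof}

We now prove the proposition. Put $t=\mu/(5\kappa)$ and $\eta_j=t\log(j+1)/C_1^2$. For every $x\in\reals^d$, fix vectors $u_j(x)$ and a set $A(x)$ as in Lemma~\ref{lem:local}. Note that $\|u_j(x)\|^2\le1/\eta_j$.

Given $w\in\ball$, run the following perceptron-like procedure from $x=v$. While $w\notin A(x)$, take the least $j$ with $\ip{u_j(x)}{w-x}>1$ and replace $x$ by $x+\eta_ju_j(x)$. Such an update decreases $\|w-x\|^2$ by at least
\[
2\eta_j-\eta_j^2\|u_j(x)\|^2\ge\eta_j\ge\eta_1 .
\]
So the procedure stops after a finite, possibly empty, sequence of indices $\omega=(j_1,\ldots,j_r)$. The final point $x_\omega$ depends on $w$ only through $\omega$.

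Let $A_\omega=A(x_\omega)$, which is $\mu$-flat and contains $w$. Let $v_\omega$ be the projection of $x_\omega$ onto $\ball$, and let $p_\omega=\frac13\prod_{i=1}^r(j_i+1)^{-2}$. The sum of these weights over all finite sequences is $\frac13\sum_{r\ge0}(\pi^2/6-1)^r<1$. Projection does not increase the distance to $w$, so
\[
0\le\log\frac1{3p_\omega}=\frac{2C_1^2}{t}\sum_{i=1}^r\eta_{j_i}\le\frac{10C_1^2\kappa}{\mu}\left(\|w-v\|^2-\|w-v_\omega\|^2\right).
\]
This is Eq.~\ref{eq:code} with $C_0=10C_1^2$. Keep only the sequences that arise from some $w\in\ball$. Their weights are bounded away from zero, so there are finitely many. If $v=0$, each has weight at least $\frac13e^{-C_0\kappa/\mu}$, which gives the last claim. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We take $B=L_2=1$ and $\Lambda=\kappa>0$. The case $\kappa=0$ follows by letting $\kappa$ decrease to $0$. Write $S_th(w,z)=\E_g\,h(w+\sqrt t\,g,z)$.

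\begin{lem}\label{lem:pb}
Let $h(u,z)$ be measurable with $\sup_{u,z}|h(u,z)|/(1+\|u\|)<\infty$, and let $t,V>0$. Suppose that for every $w\in\ball$ the variable $\xi=h(w+\sqrt t\,g,z)$, with both $g$ and $z$ random, satisfies $\log\E e^{\eta(\E\xi-\xi)}\le\eta^2V/2$ for all $\eta>0$. Then
\[
\E\sup_{w\in\ball}(P-P_n)S_th(w)\le\sqrt{V/(tn)}.
\]
\end{lem}

\begin{proof}
Let $\gamma_w=N(w,tI)$ and $U(u)=-\eta nP_nh(u)-n\log Pe^{-\eta h(u)}$. For each $u$ we have $\E e^{U(u)}=1$. Hence $Y=\log\int e^U\,d\gamma_0$ satisfies $\E Y\le0$. By the Donsker--Varadhan inequality, for all $w\in\ball$ simultaneously,
\[
\int U\,d\gamma_w\le{\rm KL}(\gamma_w\|\gamma_0)+Y\le\frac1{2t}+Y.
\]
By Jensen's inequality,
\[
\int\log Pe^{-\eta h(u)}\,d\gamma_w(u)\le\log\E e^{-\eta\xi}\le-\eta PS_th(w)+\eta^2V/2.
\]
Combining the two displays gives
\[
(P-P_n)S_th(w)\le\frac{\eta V}2+\frac{1/(2t)+Y}{\eta n}.
\]
Take the supremum and the expectation, with $\eta=1/\sqrt{Vtn}$.
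\end{proof}

Let $\varphi=-\tr\nabla_w^2\psi$, so that $|\varphi|\le\kappa$. The heat equation gives
\[
\psi=S_t\psi+\frac12\int_0^tS_\tau\varphi\,d\tau .
\]
By Hoeffding's lemma, Lemma~\ref{lem:pb} applies to $\varphi$ with $V=\kappa^2$ at every time $\tau$. Since $\frac12\int_0^t\tau^{-1/2}d\tau=\sqrt t$, we obtain
\begin{equation}\label{eq:heat}
\E\sup_{w\in\ball}(P-P_n)\psi(w)\le\E\sup_{w\in\ball}(P-P_n)S_t\psi(w)+\kappa\sqrt{t/n}.
\end{equation}

For the first term on the right, take $h(u,z)=\psi(u,z)-S_t\psi(0,z)$. The subtracted function does not depend on $u$, so it does not change the expected supremum. Given $z$, the variable $\xi$ is a $\sqrt t$-Lipschitz function of $g$. Its conditional mean $S_t\psi(w,z)-S_t\psi(0,z)$ lies in $[-1,1]$. Gaussian concentration followed by Hoeffding's lemma shows that Lemma~\ref{lem:pb} applies with $V=t+1$. With $t=1/\kappa$, the right side of Eq.~\ref{eq:heat} is at most $(\sqrt{1+\kappa}+\sqrt\kappa)/\sqrt n$.

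If $\psi$ takes values in $[0,M]$, use $h=\psi$ and $V=M^2/4$ instead. The bound becomes $(M/(2\sqrt t)+\kappa\sqrt t)/\sqrt n$, which equals $\sqrt{2M\kappa/n}$ at $t=M/(2\kappa)$. Undoing the normalization gives both stated bounds.

Finally, $L(\hat w)-L(w^\star)\le\sup_\ball(L-\hat L)+(\hat L-L)(w^\star)$, and the last term has mean zero. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

We again take $B=L_2=1$. The following lemma controls the validation step.

\begin{lem}\label{lem:valid}
Let $c(\cdot,z)$ be convex and $1$-Lipschitz, and let $\Psi$ be a fixed function of curvature at most $\kappa$. Put $F=Pc+\Psi$ and $\Delta(w)=F(w)-\min_\ball F$. Suppose that $\epsilon=\sqrt{(1+\kappa)/n}\le1$. Then for every fixed finite non-empty set $\mathcal W\subset\ball$,
\[
\E\max_{w\in\mathcal W}\Big[(P-P_n)c(w)-\tfrac12\Delta(w)\Big]\le C\epsilon\sqrt{\log(en)}+\frac{32\log|\mathcal W|}{n}.
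\]
\end{lem}

\begin{proof}
\emph{Step 1: approximation at one scale.} Let $A$ be $\mu$-flat for $\Psi$, and let $x_A$ minimize $Pc+a_A$ over $A$. By first order optimality and (F5), there are subgradients $\zeta_A(z)\in\partial c(x_A,z)$ with $\ip{P\zeta_A+\nabla a_A}{w-x_A}\ge0$ for all $w\in A$. They satisfy $\|\zeta_A\|\le1$. Define
\[
T_A(w,z)=c(x_A,z)+\ip{\zeta_A(z)}{w-x_A},\qquad D_A=c-T_A .
\]
On $\ball$ we have $0\le D_A\le4$. For $w\in A$,
\[
PD_A(w)\le(Pc+a_A)(w)-(Pc+a_A)(x_A)\le F(w)-F(x_A)+2\mu\le\Delta(w)+2\mu .
\]

Now let $Q_A(w)=P\ip{\zeta_A}{w}^2$. Its Hessian is $2P\zeta_A\zeta_A^\top$, so it has curvature at most $2$. Let $A'$ be $\mu$-flat for $Q_A$, and fix a point $y\in A'$. For $w\in A'$, the midpoint of $w$ and $y$ is also in $A'$, so
\[
\tfrac14Q_A(w-y)=\tfrac12Q_A(w)+\tfrac12Q_A(y)-Q_A\big(\tfrac{w+y}2\big)\le2\mu.
\]
Define $f_{A,A'}(z)=T_A(y,z)$, which does not depend on $w$. We have $c(w)-f_{A,A'}=D_A(w)+\ip{\zeta_A}{w-y}$. Using $D_A^2\le4D_A$, we get for every $w\in A\cap A'$
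\begin{equation}\label{eq:approx}
|c(w)-f_{A,A'}|\le6,\qquad P\big(c(w)-f_{A,A'}\big)^2\le8\Delta(w)+32\mu .
\end{equation}

\emph{Step 2: all scales.} Fix an integer $K\ge0$. To each $w\in\ball$ we attach functions $f_0,\ldots,f_K$ of $z$. Start with $f_0=c(0,\cdot)$ and $v=0$. In phase $k=1,\ldots,K$, apply Proposition~\ref{prop:cover} twice, both times with $\mu=2^{-k}$ and curvature bound $\kappa+2$:
\begin{itemize}
\item Apply it to $\Psi$ and the current $v$. Take an index $\omega$ satisfying Eq.~\ref{eq:code} for $w$, put $A=A_\omega$, and replace $v$ by $v_\omega$.
\item Apply it to $Q_A$ and the new $v$. Take an index $\omega'$ satisfying Eq.~\ref{eq:code} for $w$, put $A'=A_{\omega'}$, and replace $v$ by $v_{\omega'}$.
\end{itemize}
Then set $f_k=f_{A,A'}$.

Each list of triples is fixed once and for all as a function of the earlier indices, and nothing here depends on the sample. The first $2k$ indices, which we call the \emph{history} at phase $k$, therefore determine $f_0,\ldots,f_k$. Give each history the product of the weights of its indices. For each $k$, these products sum to at most $1$.

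Let $e^{-\beta_k(w)}$ be the weight of the history of $w$ at phase $k$, and let $\rho_j\ge0$ be the decrease of $\|w-v\|^2$ during phase $j$. Then $\sum_j\rho_j\le1$, and Eq.~\ref{eq:code} gives $\beta_k(w)\le2k\log3+C_0(\kappa+2)\sum_{j\le k}2^j\rho_j$. Consequently
\begin{equation}\label{eq:budget}
\sum_{k=1}^K2^{-k}\beta_k(w)\le4\log3+2C_0(\kappa+2)\le C(1+\kappa).
\end{equation}

\emph{Step 3: chaining.} Consider finitely many functions $h_i$ of $z$ with $|h_i|\le12$, and positive weights $p_i$ of sum at most $1$. For $0<\eta\le1/12$,
\begin{equation}\label{eq:max}
\E\max_i\Big[(P-P_n)h_i-\eta Ph_i^2-\frac{\log(1/p_i)}{\eta n}\Big]\le0.
\end{equation}
Indeed, $e^{-x}\le1-x+x^2$ for $|x|\le1$, so $\E\exp(\eta n[(P-P_n)h_i-\eta Ph_i^2])\le1$. Summing with weights $p_i$ and applying Jensen's inequality proves Eq.~\ref{eq:max}.

Write
\[
c(w)=f_0+\sum_{k=1}^K(f_k-f_{k-1})+(c(w)-f_K).
\]
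The term $(P-P_n)f_0$ does not depend on $w$ and has mean zero. Since $|c(w)-f_0|\le1$, the bounds of Eq.~\ref{eq:approx} also hold for $f_0$ with $\mu=1$. Thus
\[
|f_k-f_{k-1}|\le12,\qquad P(f_k-f_{k-1})^2\le32\Delta(w)+192\cdot2^{-k}.
\]
For each $k$, apply Eq.~\ref{eq:max} to the increments $f_k-f_{k-1}$, indexed by histories, with $\eta_k=2^{k-K-8}$. We have $\sum_k32\eta_k\le1/4$ and $192\cdot2^{-k}\eta_k\le2^{-K}$. Apply Eq.~\ref{eq:max} once more to the remainders $c(w)-f_K$, indexed by $w\in\mathcal W$, with uniform weights and $\eta=1/32$. For these, Eq.~\ref{eq:approx} gives $\eta P(c(w)-f_K)^2\le\Delta(w)/4+2^{-K}$.

Adding up, there is a random variable $Y$, the same for all $w$ and with $\E Y\le0$, such that for every $w\in\mathcal W$
\[
(P-P_n)c(w)\le Y+\frac{\Delta(w)}2+(K+1)2^{-K}+\frac{2^{K+8}}n\sum_{k=1}^K2^{-k}\beta_k(w)+\frac{32\log|\mathcal W|}n .
\]
By Eq.~\ref{eq:budget}, the term containing the sum is at most $C2^K\epsilon^2$. Take the least $K\ge0$ with $2^{-K}\le\epsilon/\sqrt{\log(en)}$. Then $2^K\le2\sqrt{\log(en)}/\epsilon$. Since $\epsilon\ge1/\sqrt n$, we also have $K+1\le C\log(en)$. The lemma follows.
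\end{proof}

We now analyze Algorithm 1. The excess risk is always at most $4$, so we may assume that $n\ge3$ and $\epsilon\le1$. Then $n'\ge n/5$.

\emph{The cover.} The function $\Psi=P^{(1)}\psi$ has curvature at most $\kappa$. On $\ball$ it is within $\kappa/2$ of its tangent at $0$, so $\ball$ is $\epsilon$-flat when $\kappa\le1/\sqrt{n'}$. Otherwise, the cover can be chosen measurably as follows. The functions of curvature at most $\kappa$, restricted to $\ball$, form a separable space in the uniform norm. Fix a dense sequence, and for each member fix a cover by $(\epsilon/2)$-flat sets from Proposition~\ref{prop:cover}. Use the cover and the affine functions of the first member within $\epsilon/2$ of $\Psi$.

\emph{Replacing $P\psi$ by $\Psi$.} Let $F=Pc+\Psi$ and $\Delta=F-\min_\ball F$. Then
\[
L(\hat w)-L(w^\star)\le\Delta(\hat w)+\sup_{w\in\ball}(P-P^{(1)})\psi(w)-(P-P^{(1)})\psi(w^\star).
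\]
Part (b), applied to $\psi$, gives
\begin{equation}\label{eq:reduce}
\E L(\hat w)-L(w^\star)\le\E\Delta(\hat w)+2\epsilon .
\end{equation}
From now on we condition on the first part of the sample. This fixes $F$ and the cover.

\emph{One candidate is good.} Let $w^\circ$ minimize $F$ over $\ball$, and let $A$ be a set of the cover that contains it. We use the stability argument of \cite{BE02,SSSS09}. Let $w_A'$ be the result of Step 3 after one example in the second part is replaced. Adding the two strong convexity inequalities gives $\lambda\|w_A-w_A'\|^2\le2\|w_A-w_A'\|/n'$. So the replacement changes $c(w_A,z)$ by at most $2/(\lambda n')$ for every $z$. By exchangeability, $\E(P-P^{(2)})c(w_A)\le2/(\lambda n')$. Comparing $w_A$ with $w^\circ$ in Step 3 now yields
\[
\E(Pc+a_A)(w_A)\le(Pc+a_A)(w^\circ)+\frac\lambda2+\frac2{\lambda n'} .
\]
Since $A$ is $\epsilon$-flat, $\E\Delta(w_A)\le2\epsilon+2/\sqrt{n'}\le4\epsilon$. If $\kappa\le1/\sqrt{n'}$, then $\hat w=w_A$, and Eq.~\ref{eq:reduce} finishes the proof.

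\emph{Validation.} Suppose that $\kappa>1/\sqrt{n'}$. The set $\mathcal W$ of candidates does not depend on the third part of the sample, and
\[
\frac{\log|\mathcal W|}{n'}\le\frac{\log3+2C_0\kappa/\epsilon}{n'}\le C\epsilon .
\]
By the choice made in Step 4,
\[
\tfrac12\Delta(\hat w)\le\Delta(w_A)+\Big[(P-P^{(3)})c(\hat w)-\tfrac12\Delta(\hat w)\Big]-(P-P^{(3)})c(w_A).
\]
The last term has mean zero. Lemma~\ref{lem:valid}, applied conditionally on the first two parts, gives $\E\Delta(\hat w)\le C\epsilon\sqrt{\log(en')}$. In the present case $\kappa n\ge\sqrt{n'}$, so $\log(en')\le3\log(e+\kappa n)$. Eq.~\ref{eq:reduce} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\emph{A testing inequality.} Take $N$ documents with features $\mathbf e_1,\ldots,\mathbf e_N\in\reals^N$, and write $y_j=2R_j-1$. Under distribution $0$, the $y_j$ are independent uniform signs. Distribution $j\in\{1,\ldots,N\}$ has density $1+\delta y_j$ with respect to distribution $0$, where $\delta^2=\min\{1,\log N/(2n)\}$. Write $\E_j$ for expectation and $L^{(j)}$ for the risk under distribution $j$.

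The likelihood ratio of $n$ examples has second moment $(1+\delta^2)^n\le\sqrt N$. Let $\hat q_1,\ldots,\hat q_N$ be non-negative statistics with sum at most $1$. The Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:test}
\frac1N\sum_{j=1}^N\E_j\hat q_j\le\frac1N\sum_{j=1}^N\big(\sqrt N\,\E_0\hat q_j\big)^{1/2}\le N^{-1/4}.
\end{equation}

\emph{The case $H\ge20$.} Define
\[
\ell(s,R)=\frac1{2H}\Big(\log\sum_{i:R_i=0}e^{Hs_i}-\log\sum_{i:R_i=1}e^{Hs_i}\Big),
\]
and put $\ell=0$ if all labels agree. The gradient has $l_1$ norm at most $1$. As a bilinear form, the Hessian is $H/2$ times a difference of two covariances, so $\ell$ is $H$-smooth.

Let $N=\lfloor e^{H/2}\rfloor-1$, so that $N\ge12^4$ and $\log N\ge H/4$. To the $N$ documents above, add two with zero features, one always relevant and one never relevant. For $S\subseteq\{1,\ldots,N\}$, put
\[
f_w(S)=\frac1H\log\Big(1+\sum_{i\in S}e^{Hw_i}\Big).
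\]
If $S$ is the set of relevant documents among the first $N$, the loss is $(f_w(S^c)-f_w(S))/2$. Distribution $0$ is invariant under $S\mapsto S^c$, so
\[
L^{(j)}(w)=-\delta\,\E_0[y_jf_w(S)]=-\delta q_j(w),\qquad q_j(w):=\E_0\big[f_w(S)-f_w(S\setminus\{j\})\big]\ge0 .
\]
By concavity of the logarithm, adding $j$ to a smaller set increases $f_w$ by at least as much as adding it to a larger set. Building $S$ one element at a time therefore shows, for $w\in\ball$, that
\[
\sum_j\big[f_w(S)-f_w(S\setminus\{j\})\big]\le f_w(S)\le1+\frac{\log(N+1)}H\le\frac32 .
\]
Thus $\sum_jq_j(w)\le3/2$. If $w=\mathbf e_j$ and $j\in S$, then $f_w(S)\ge1$ and $f_w(S\setminus\{j\})\le1/2$. Hence $q_j(\mathbf e_j)\ge1/4$. By Eq.~\ref{eq:test} with $\hat q_j=\frac23q_j(\hat w)$, the excess risk averaged over $j$ is at least
\[
\delta\Big(\frac14-\frac32N^{-1/4}\Big)\ge\frac\delta8\ge\frac18\min\Big\{1,\sqrt{\frac H{8n}}\Big\}.
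\]

\emph{The case $H<20$.} Take $m=2$, $d=1$, features $1$ and $-1$, and the linear surrogate $\ell(s,R)=-(R_1-R_2)(s_1-s_2)/2$. Let $y=R_1-R_2$ be a random sign with mean $\pm\delta$, where $\delta=1/(2\sqrt n)$. The loss is $-yw$, and the excess risk is $\delta(1\mp\E_\pm\hat w)$. Let $\E_0$ refer to unbiased signs. By Cauchy--Schwarz,
\[
|\E_\pm\hat w-\E_0\hat w|\le\sqrt{(1+\delta^2)^n-1}\le\sqrt{e^{1/4}-1}<0.6 .
\]
The average of the two excess risks is therefore at least $0.4\delta=1/(5\sqrt n)$. \qed

\subsection{Proof of Proposition \ref{prop:weak}}

Let $\chi_j(s)=(\frac12-\|s-\mathbf e_j\|_\infty)_+^2$ and $\ell(s,R)=-\sum_jR_j\chi_j(s)$. At most one $\chi_j$ is non-zero at any point. So $\ell=-\max_jR_j\chi_j$, which is $1$-Lipschitz.

The function $\phi(r)=-(\frac12-r)_+^2$ is non-decreasing and has a $2$-Lipschitz derivative. Let $\zeta_j$ be $\phi'(\|s-\mathbf e_j\|_\infty)$ times a subgradient of $\|\cdot-\mathbf e_j\|_\infty$ at $s$. Then
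\[
-\chi_j(s')\ge-\chi_j(s)+\ip{\zeta_j}{s'-s}-\|s'-s\|_\infty^2 .
\]
If $\chi_j(s)=\chi_j(s')=0$, then $\zeta_j=0$ and the quadratic term can be dropped. This holds for all but at most two indices $j$. Summing with weights $R_j$ proves the first property.

For the second, use the distributions of Eq.~\ref{eq:test} with $N=m$. We have
\[
L^{(j)}(w)=-\frac12\sum_i\chi_i(w)-\frac\delta2\chi_j(w)\ge L^{(j)}(\mathbf e_j)+\frac\delta8\big(1-4\chi_j(w)\big).
\]
Eq.~\ref{eq:test} with $\hat q_j=4\chi_j(\hat w)$ shows that the average excess risk is at least $\frac\delta8(1-2^{-1/4})$. \qed

\subsection{Calculations for Sec.~\ref{sec:app}}

Dots denote derivatives in $s$ along a fixed direction $x$ with $\|x\|_\infty\le1$. For a symmetric matrix $A$ with quadratic form $q$, we have $x^\top Ay=q(\frac{x+y}2)-q(\frac{x-y}2)$. So we may take for $H$ twice any bound on $|\ddot\ell|$.

Call a non-negative function $f$ \emph{$a$-regular} if $|\dot f|\le af$ and $|\ddot f|\le a^2f$. Non-negative combinations preserve this property. The function $e^{\alpha s_i}$ is $\alpha$-regular. The first two derivatives of the logistic function are bounded in absolute value by the function itself, so $\sigma_{ij}$ and $\hat r_i$ are $2\alpha$-regular.

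{\bf Smooth-AP and smoothed NDCG@1}: Let $f\le h$ be positive and $a$-regular, and put $u=f/h\le1$. Then
\[
|\dot u|=u\Big|\frac{\dot f}f-\frac{\dot h}h\Big|\le2a,\qquad
|\ddot u|=u\Big|\frac{\ddot f}f-\frac{2\dot f\dot h}{fh}-\frac{\ddot h}h+\frac{2\dot h^2}{h^2}\Big|\le6a^2 .
\]
Smoothed NDCG@1 is such a ratio with $a=\alpha$. Smooth-AP is an average of such ratios with $a=2\alpha$. This gives $H=12\alpha^2$ and $H=48\alpha^2$ respectively.

{\bf ApproxNDCG}: For $r>0$, put $\vartheta=r/((1+r)\log(1+r))\le1$. Direct differentiation gives
\[
r|D'(r)|=\vartheta D(r)\le D(r),\qquad0\le r^2D''(r)=\Big(\frac{\vartheta r}{1+r}+2\vartheta^2\Big)D(r)\le3D(r).
\]
Hence the first two directional derivatives of $D(\hat r_i)$ are at most $2\alpha D(\hat r_i)$ and $16\alpha^2D(\hat r_i)$ in absolute value.

It remains to check that the gain is at most $1$. Since $\sigma_{ij}+\sigma_{ji}=1$, any $k$ of the smoothed ranks sum to at least $k(k+1)/2$, with equality for $k=m$. So $\hat r$ is majorized by $(1,\ldots,m)$, and is therefore a convex combination of its permutations. As $D$ is convex, $\sum_iG(R_i)D(\hat r_i)\le Z(R)$. We conclude that the ApproxNDCG loss is $2\alpha$-Lipschitz and $32\alpha^2$-smooth.

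\end{document}
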